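\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,parskip}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nq}{\mathsf{N}}

\title{Nonsmooth Nonconvex Optimization with a\\ Variance-Bounded Gradient Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of stochastic gradients needed to find a $(\delta,\eps)$-Goldstein stationary point of an $L$-Lipschitz function on $\R^d$ with initial gap $\Delta$, when the gradient noise has variance $\sigma^2$. The best existing guarantee is $O(\Delta(L^2+\sigma^2)/(\delta\eps^3))$, in which $L$ multiplies the leading term however small the noise is. We give an algorithm that makes $\widetilde O\big(\Delta\sigma^2/(\delta\eps^3)+\Delta(\sqrt d\,L+d\sigma)/(\delta\eps^2)\big)$ queries. The leading term no longer involves $L$. Without noise, the bound improves on the best cutting-plane method by a factor $\sqrt d$, and it does not require function values. We also prove a lower bound of $\widetilde\Omega\big(\Delta\sigma^2/(\delta\eps^3)+\Delta L/(\delta\eps^2)\big)$ for all randomized gradient-based algorithms. It holds as soon as $d$ is polylogarithmic, and so determines the query complexity in that regime up to logarithmic factors. Finally, we show that the factor $\sqrt d$ cannot be removed in general.
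\end{abstract}

\tableofcontents

\section{Introduction}
Many objectives in machine learning, including the training loss of a ReLU network, are neither convex nor smooth. A tractable goal for such objectives is a \emph{$(\delta,\eps)$-Goldstein stationary point}: a point such that some convex combination of gradients taken within distance $\delta$ of it has norm at most $\eps$ \citep{goldstein,zhang}.

For an $L$-Lipschitz objective with initial gap $\Delta$ and gradient noise of variance $\sigma^2$, the algorithm of \citet{cmo} finds such a point with
\begin{equation}\label{eq:cmo}
O\left(\frac{\Delta(L^2+\sigma^2)}{\delta\eps^3}\right)
\end{equation}
stochastic gradients. This rate is optimal in terms of the second moment of the oracle. However, the corresponding lower bound comes from the smooth, high-dimensional instances of \citet{arjevani}, where the difficulty is caused by noise. It does not explain the term $L^2$. That term matters: according to \eqref{eq:cmo}, nothing is gained by reducing the noise below $L$, and a single steep direction can make $L$ much larger than $\sigma$.

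When gradients are exact and function values are also available, the cutting-plane method of \citet{davis} needs only $\widetilde O(\Delta Ld/(\delta\eps^2))$ queries. This is better than \eqref{eq:cmo} at high accuracy, but the method relies on exact cuts and exact descent tests, and to our knowledge no lower bound matches it. Two questions thus remain. \emph{Can the leading term of \eqref{eq:cmo} be made to depend on the variance alone? If so, how must the remaining terms depend on $L$?} We answer both.

\paragraph{Contributions.}
We give an algorithm that uses only stochastic gradients and makes
\begin{equation}\label{eq:ours}
\widetilde O\left(\frac{\Delta\sigma^2}{\delta\eps^3}+\frac{\Delta(\sqrt d\,L+d\sigma)}{\delta\eps^2}\right)
\end{equation}
queries (Theorem~\ref{thm:main}). Apart from a logarithm, the $\eps^{-3}$ term depends on neither $L$ nor $d$. For $\sigma=0$, the bound is smaller than that of \citet{davis} by a factor $\sqrt d$. It is then also smaller than \eqref{eq:cmo} whenever $d\ll L^2/\eps^2$.

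We next show that every randomized algorithm needs
\[
\widetilde\Omega\left(\frac{\Delta\sigma^2}{\delta\eps^3}+\frac{\Delta L}{\delta\eps^2}\right)
\]
gradient queries, already in dimension $O(\log^2(\Delta/(\delta\eps)))$ (Theorem~\ref{thm:lower}). Hence \eqref{eq:ours} is optimal up to logarithms in polylogarithmic dimension, and the lower-order term must be linear in $L$. A second lower bound shows that the factor $\sqrt d$ is necessary when $\Delta/(\delta\eps)$ is a constant (Theorem~\ref{thm:sqrtd}). Table~\ref{tab} compares these results with earlier ones.

\begin{table}[t]
\caption{Queries needed for a $(\delta,\eps)$-Goldstein stationary point, up to logarithmic factors. Here $M=\Delta/(\delta\eps)$. The lower bounds are subject to the conditions in Section~\ref{sec:lower}.}
\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Papers & Bound & Type & Oracle\\
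\midrule
\citet{zhang,davis} & $ML^2/\eps^2$ & upper & exact values and gradients\\
\citet{davis} & $MdL/\eps$ & upper & exact values and gradients\\
\citet{cmo} & $M(L^2+\sigma^2)/\eps^2$ & upper & noisy gradients\\
\midrule
\textbf{Theorem~\ref{thm:main}} & $M\big(\sigma^2/\eps^2+(\sqrt d\,L+d\sigma)/\eps\big)$ & upper & noisy gradients\\
\textbf{Theorem~\ref{thm:lower}} & $M\big(\sigma^2/\eps^2+L/\eps\big)$ & lower & noisy gradients\\
\textbf{Theorem~\ref{thm:sqrtd}} & $\min\{\sqrt d\,L/\eps,\;L^2/\eps^2\}$ & lower & exact gradients\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related works.}
Our outer loop is the online-to-nonconvex conversion of \citet{cmo}; we change the online learner and the comparator. The learner is a form of continuous exponential weights \citep{cover,hak}. Its regret bound contains a term proportional to the comparator's absolute rewards, as in the analysis of multiplicative weights for finitely many experts \citep{cms,ahk}. We absorb this term through a sign condition. \citet[Theorem 5.1]{mhammedi} uses an absorption of this kind in the convex setting to move the Lipschitz constant into a lower-order term, with a dimension-dependent noise term; see also \citet{koolen}. For convex objectives, \citet{marsden} ask whether $L$ can be replaced by the variance and the dimension, and they show that it can when the noise is isotropic.

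Our lower bounds use several established devices. Hidden paths go back to \citet{aldous} and \citet{vavasis}. Chains of random directions are used by \citet{carmon}, and random erasure of gradient information by \citet{arjevani}. Those chains spend a new dimension on every link, whereas ours reuses coordinates across $O(\log M)$ time scales. Breaking ties with random offsets is taken from \citet{braun}. \citet{jordan} show that \emph{deterministic} algorithms cannot do without function values; our bounds concern randomized algorithms. For smooth functions in fixed dimension, see \citet{vavasis,bubeck,chewi}.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:online} presents the online learner, and Section~\ref{sec:upper} uses it to obtain \eqref{eq:ours}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} discusses what remains open. Complete proofs are in the appendix.

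\section{Preliminaries}\label{sec:prelim}
\subsection{Setup and Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\B(x,r)$ for the closed ball of radius $r$ around $x$, and $\B=\B(0,1)$. We also write $\|g\|_\Sigma=(g^\top\Sigma g)^{1/2}$ and $(a)_+=\max\{a,0\}$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide polylogarithmic factors.

\begin{assumption}\label{ass:f}
The function $f:\R^d\to\R$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}\label{ass:oracle}
When queried at a point $x$ where $f$ is differentiable, the oracle uses fresh randomness to return a vector $g$ with $\E[g]=\nabla f(x)$ and $\E\|g-\nabla f(x)\|^2\le\sigma^2$. It returns nothing else.
\end{assumption}

\begin{definition}
The Goldstein subdifferential $\partial_\delta f(x)$ is the convex hull of the Clarke subdifferentials $\partial f(y)$ over $y\in\B(x,\delta)$. The point $x$ is \emph{$(\delta,\eps)$-stationary} if $\partial_\delta f(x)$ contains a vector of norm at most $\eps$.
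\end{definition}

The set $\partial_\delta f(x)$ is compact and convex, and it contains every gradient of $f$ in $\B(x,\delta)$. Normalizing its element of least norm shows that
\begin{equation}\label{eq:sep}
x\text{ is not $(\delta,\eps)$-stationary}\iff\text{some unit vector $u$ has }\ip gu>\eps\text{ for all }g\in\partial_\delta f(x).
\end{equation}

Let $\Nq=\Nq(d,L,\sigma,\Delta,\delta,\eps)$ be the least number of queries with which some randomized algorithm outputs a $(\delta,\eps)$-stationary point with probability at least $2/3$, for every instance satisfying Assumptions~\ref{ass:f} and~\ref{ass:oracle}. We set
\[
M=\frac{\Delta}{\delta\eps},
\]
and assume that $M\ge1$ and $\eps\le L$, since otherwise the origin is stationary.

The \emph{$\rho$-smoothing} of a Lipschitz function $f$ is $f_\rho(x)=\E f(x+\rho\nu)$, where $\nu$ is uniform on $\B$. It is continuously differentiable, and $\nabla f_\rho(x)=\E\nabla f(x+\rho\nu)$.

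\subsection{Log-Concave Distributions}
The learner maintains a log-concave distribution. We need the following properties, which we derive from standard results in Appendix~\ref{app:logconcave}.

\begin{lemma}\label{lem:logconcave}
Let $v$ have density proportional to $\exp(-d\|v\|^2/2-\Psi(v))$ on $\B$, where $\Psi$ is finite and convex. Let $w$ and $\Sigma$ be its mean and covariance. For every $a\in\R^d$:
\begin{enumerate}
\item[(a)] $\|a\|_\Sigma^2\le\|a\|^2/d$ and $\log\E e^{\ip a{v-w}}\le\|a\|^2/(2d)$;
\item[(b)] if $\|a\|_\Sigma\le1/2$, then $\log\E e^{\ip a{v-w}}\le6\|a\|_\Sigma^2$;
\item[(c)] $\log\E e^{-2|\ip av|}\le-\frac16\min\{1,\|a\|_\Sigma\}$.
\end{enumerate}
\end{lemma}

\section{Exponential Weights with Sampled Penalties over a Ball}\label{sec:online}
This section studies the following game. In round $t=1,\dots,T$, the learner plays $w_t\in\B$. The environment then picks a reward vector $F_t$ with $\|F_t\|\le L$, possibly at random and with knowledge of the past and of $w_t$. The learner earns $\ip{F_t}{w_t}$ but does not see $F_t$. It may instead draw any number of \emph{samples}. Conditionally on $F_t$ and the past, these are independent, with mean $F_t$ and variance at most $\sigma^2$.

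\begin{algorithm}[h]
\caption{Exponential weights with sampled penalties.}\label{alg:ew}
\begin{algorithmic}[1]
\Statex \textbf{inputs:} Number of rounds $T$, learning rate $\eta$, and the bound $L$.
\State Let $\pi_1(v)\propto e^{-d\|v\|^2/2}$ on $\B$.
\For{$t=1,\dots,T$}
\State Let $w_t$ and $\Sigma_t$ be the mean and covariance of $\pi_t$. Play $w_t$ and draw one sample $g_t$.
\State Set $s_t=\|g_t\|_{\Sigma_t}$ and $p_t=(24\eta s_t)^2\,\mathbb I\{\|g_t\|\le2L\}$.
\State Draw $\chi_t\sim\mathrm{Bernoulli}(p_t)$.
\If{$\chi_t=1$}
\State Let $h_t$ be the average of $\lceil1/p_t\rceil$ new samples, and set $r_t(v)=|\ip{h_t}v|/s_t$.
\Else
\State Set $r_t(v)=0$.
\EndIf
\State Set $\pi_{t+1}(v)\propto\pi_t(v)\exp\big(\eta\ip{g_t}v-r_t(v)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Description}
Without the penalties $r_t$, Algorithm~\ref{alg:ew} is ordinary exponential weights. Its log-partition function then gains a variance term of order $\eta^2s_t^2$ in each round. These terms produce the usual $L\sqrt T$ regret, which is the origin of the $L^2$ in \eqref{eq:cmo}.

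The penalties cancel these terms. When $h_t\approx g_t$, Lemma~\ref{lem:logconcave}(c) shows that a penalty lowers the log-partition function by a constant. It therefore suffices to apply one with probability of order $\eta^2s_t^2$. Since $s_t\le\|g_t\|/\sqrt d$, the learning rate may be as large as order $\sqrt d/L$. This accounts for the factor $\sqrt d$ in \eqref{eq:ours}.

The comparator also pays the penalties, including their noise. Penalizing every raw sample by $\eta|\ip{g_t}v|$ would add order $\sigma T$ to the regret. Because our penalties are rare, we can estimate each one from $1/p_t$ samples at constant expected cost per round. The remaining noise is then paid for by the decrease of the log-partition function.

\subsection{Regret Guarantee}
The following theorem makes this precise (the proof is in Appendix~\ref{app:regret}).

\begin{theorem}[Regret of Algorithm~\ref{alg:ew}]\label{thm:regret}
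Suppose that $0<\eta\le\min\{\frac{\sqrt d}{2304L},\frac1{1152\sigma}\}$. Then Algorithm~\ref{alg:ew} draws at most $3T$ samples in expectation. For every $u\in\B$ fixed before the game,
\[
\E\sum_{t=1}^T\ip{F_t}{u-w_t}\le\frac12\,\E\sum_{t=1}^T|\ip{F_t}u|+3L+\frac{d\log(eT)}\eta+\frac{52\,\eta\sigma^2T}d .
\]
\end{theorem}

For the best admissible $\eta$, the last three terms add up to $\widetilde O(\sigma\sqrt T+\sqrt d\,L+d\sigma)$.

\section{Goldstein Stationarity via Online Learning}\label{sec:upper}
We now use Algorithm~\ref{alg:ew} to choose the steps of a descent method.

\begin{algorithm}[h]
\caption{Finding a Goldstein stationary point.}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{inputs:} Number of epochs $K$, epoch length $T$, and parameters $\eta,\rho>0$.
\State Set $z_1=0$.
\For{$k=1,\dots,K$}
\State Start a new copy of Algorithm~\ref{alg:ew}, and set $x_0=z_k$.
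\For{$t=1,\dots,T$}
\State Receive $w_t$ and set $x_t=x_{t-1}-\frac\delta{2T}w_t$.
\State Set $y_t=x_{t-1}+\theta_t(x_t-x_{t-1})+\rho\nu_t$, with $\theta_t$ uniform on $[0,1]$ and $\nu_t$ uniform on $\B$.
\State Answer each sample request of round $t$ by querying the oracle at $y_t$.
\EndFor
\State Set $z_{k+1}=x_T$.
\EndFor
\State \textbf{return} $z_k$ for $k$ uniform on $\{1,\dots,K\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Overview of Reduction}
The analysis of Algorithm~\ref{alg:main} has three steps.
\begin{enumerate}
\item The reward vectors are $F_t=\nabla f(y_t)$. As in \citet{cmo}, the expected decrease of the smoothed objective over an epoch is $\frac\delta{2T}\E\sum_t\ip{F_t}{w_t}$.
\item If $z_k$ is not stationary, we use the vector $u$ from \eqref{eq:sep} as the comparator. All queries of the epoch lie in $\B(z_k,\delta)$, so $\ip{F_t}u>\eps$ in \emph{every} round.
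\item The absolute values in Theorem~\ref{thm:regret} can therefore be dropped, and the learner earns half of the comparator's reward up to the additive terms. Once $\eps T$ dominates those terms, the epoch decreases the objective by $\Omega(\delta\eps)$ in expectation.
\end{enumerate}

\subsection{Guarantees of Reduction}
We take
\begin{equation}\label{eq:params}
\eta=\min\Big\{\frac{\sqrt d}{2304L},\ \frac1{1152\sigma},\ \frac{d\eps}{1664\sigma^2}\Big\},\qquad \rho=\min\Big\{\frac\delta2,\frac\Delta L\Big\},\qquad K=\lceil64M\rceil,
\end{equation}
and let $T$ be the least positive integer with $T\ge64\,d\log(eT)/(\eta\eps)$. The next result is proved in Appendix~\ref{app:main}.

\begin{theorem}[Main guarantee]\label{thm:main}
Under Assumptions~\ref{ass:f} and~\ref{ass:oracle}, Algorithm~\ref{alg:main} with these parameters makes at most $3KT$ queries in expectation and returns a $(\delta,\eps)$-stationary point with probability at least $3/4$. Consequently,
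\[
\Nq=O\Big(\frac\Delta{\delta\eps}\,A\log(eA)\Big),\qquad\text{where}\quad A=\frac{\sigma^2}{\eps^2}+\frac{\sqrt d\,L+d\sigma}\eps .
\]
\end{theorem}

\section{Lower Bounds}\label{sec:lower}
\subsection{Overview of Construction}
We first construct functions with a small Lipschitz constant that are hard even for a stronger oracle. We then use either the noise or the larger constant $L$ to make most gradient queries uninformative.

A \emph{$\rho$-local query} to a function $\phi$ at $x$ returns the entire restriction of $\phi$ to $\B(x,\rho)$.

\begin{definition}\label{def:hard}
A random continuously differentiable function $\phi:\R^m\to\R$ is \emph{$(G,N_0)$-hard} if it is $G$-Lipschitz, satisfies $\phi(0)-\inf\phi\le\Delta/2$, and has the following property for some $\rho>0$: every randomized algorithm making at most $N_0$ $\rho$-local queries outputs a $(\delta,4\eps)$-stationary point of $\phi$ with probability at most $1/10$.
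\end{definition}

\begin{lemma}[Key reduction]\label{lem:slow}
Suppose that there is a $(G,N_0)$-hard function in dimension at most $d-1$, and that $L\ge5G$. Then
\[
\Nq\ge\max\Big\{\frac{N_0\sigma^2}{10G^2},\ \frac{N_0L}{100G}\Big\}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:slow}. The first bound follows by erasing gradients at random. For the second, we add a coordinate $y$ and consider
\[
f(x,y)=2\eps y+Q\big(\phi(x)+\zeta(x)-2\eps y\big).
\]
Here $Q$ is a fine random staircase that approximates the identity, and $\zeta$ is a small random perturbation. The function $f$ is uniformly close to $\phi$. However, its gradient is the fixed vector $(0,2\eps)$ except on the steep parts of the staircase, which occupy a fraction of order $G/L$. The perturbation prevents an algorithm from following a steep part once it has found one.

We apply Lemma~\ref{lem:slow} to two families, constructed in Appendices~\ref{app:path} and~\ref{app:orthant}.

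\begin{proposition}[A long path in few dimensions]\label{prop:path}
Let $n\ge2$ be an integer with $4\cdot10^5\,n^{3/2}2^n\le M$. There is a $(2025\,n^{3/2}\eps,\ 2^{n-2})$-hard function in dimension $1+120n^2$.
\end{proposition}

One coordinate of this function is a clock. To advance the clock, the other coordinates must hold certain random \emph{keys}, which are issued and retired on $n$ time scales. Only $O(n)$ keys are live at a time, so coordinates can be reused. If a point lacks the keys for its clock value, the function pushes the clock back and reveals nothing about later keys.

\begin{proposition}[A hidden orthant]\label{prop:orthant}
If $M\ge100$ and $m\ge24$, there is a $\big(5\eps\sqrt m,\ \lfloor m/(6\log(2m))\rfloor\big)$-hard function in dimension $m$.
\end{proposition}

\subsection{Guarantees of Construction}
Below, $c$ and $C$ denote positive universal constants.

\begin{theorem}\label{thm:lower}
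If $M\ge C$, $d\ge C\log^2M$, and $L\ge C\eps\log^{3/2}M$, then for every $\sigma\ge0$,
\[
\Nq\ge c\left(\frac{\Delta\sigma^2}{\delta\eps^3\log^{9/2}M}+\frac{\Delta L}{\delta\eps^2\log^3M}\right).
\]
\end{theorem}
\begin{proof}
Take the largest $n$ allowed in Proposition~\ref{prop:path}. Then $G=O(\eps\log^{3/2}M)$ and $N_0=\Omega(M/\log^{3/2}M)$. Apply Lemma~\ref{lem:slow}.
\end{proof}

\begin{theorem}\label{thm:sqrtd}
If $M\ge100$, $d\ge C$, and $L\ge C\eps$, then for every $\sigma\ge0$,
\[
\Nq\ge\frac c{\log d}\min\Big\{\frac{\sqrt d\,L}\eps,\ \frac{L^2}{\eps^2}\Big\}.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:slow} to Proposition~\ref{prop:orthant} with $m=\min\{d-1,\lfloor(L/(25\eps))^2\rfloor\}$.
\end{proof}

Combining these bounds with Theorem~\ref{thm:main} and \eqref{eq:cmo} determines the complexity in three regimes. For the first, note that $d\sigma/\eps\le\sigma^2/\eps^2+d^2$.

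\begin{corollary}\label{cor:tight}
Under the conditions of Theorem~\ref{thm:lower}:
\begin{enumerate}
\item[(a)] if $d$ is polylogarithmic in $M$, then $\Nq=\widetilde\Theta\big(\frac{\Delta\sigma^2}{\delta\eps^3}+\frac{\Delta L}{\delta\eps^2}\big)$;
\item[(b)] if $\eps\le\min\{\sigma/d,\ \sigma^2/(\sqrt d\,L)\}$, then $\Nq=\widetilde\Theta\big(\frac{\Delta\sigma^2}{\delta\eps^3}\big)$.
\end{enumerate}
Under the conditions of Theorem~\ref{thm:sqrtd}:
\begin{enumerate}
\item[(c)] if $\sigma=0$ and $M=O(1)$, then $\Nq=\widetilde\Theta\big(\min\{\sqrt d\,L/\eps,\ L^2/\eps^2\}\big)$.
\end{enumerate}
\end{corollary}

\section{Conclusion and Future Work}\label{sec:conclusion}
At high accuracy, the cost of finding a Goldstein stationary point is governed by the variance of the oracle. The Lipschitz constant enters through a term that is linear in $L$ and one order lower in $1/\eps$, and this term is unavoidable for gradient-based methods.

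Several questions remain open. When $d$ and $M$ are both large, our upper and lower bounds on the term involving $L$ can differ by a factor of up to $\sqrt d$. We do not know whether the term $d\sigma$ is needed; it matters only when $L/\sqrt d<\sigma<d\eps$. The lower bounds in terms of $L$ and $\sigma$ do not cover oracles that also return function values. Finally, we count only queries. Algorithm~\ref{alg:ew} uses exact moments of log-concave distributions, and it would be useful to obtain the same guarantee with inexpensive updates.

\appendix
\section{Organization of the Appendix}
\begin{itemize}
\item Appendix~\ref{app:logconcave} proves Lemma~\ref{lem:logconcave}.
\item Appendices~\ref{app:regret} and~\ref{app:main} prove the upper bounds, Theorems~\ref{thm:regret} and~\ref{thm:main}.
\item Appendix~\ref{app:slow} proves the reduction in Lemma~\ref{lem:slow}.
\item Appendices~\ref{app:path} and~\ref{app:orthant} construct the two hard families.
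\end{itemize}

\section{Log-Concave Distributions (Proof of Lemma~\ref{lem:logconcave})}\label{app:logconcave}
We use two published facts.
\begin{itemize}
\item A density proportional to $\exp(-d\|v\|^2/2-\Psi(v))$ on a convex set, with $\Psi$ convex, has covariance at most $I/d$ \citep{bl}.
\item A real log-concave random variable $X$ with variance $1$ has density at most $1$ and satisfies $\Prb(|X-\E X|>t)\le e^{1-t}$ \citep[Lemmas 5.5 and 5.7]{lv}.
\end{itemize}
Every nonzero linear function of $v$ has a log-concave density, and the case $a=0$ is trivial.

\begin{proof}
For (a), the first inequality is the covariance bound. The second derivative of $\lambda\mapsto\log\E e^{\lambda\ip a{v-w}}$ is the variance of $\ip av$ under a linearly tilted density of the same form, so it is at most $\|a\|^2/d$. The function and its derivative vanish at $0$, which gives the second inequality.

For (b), write $\ip a{v-w}=\lambda X$ with $\lambda=\|a\|_\Sigma\le1/2$. Since $\E X=0$,
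\[
\E e^{\lambda X}\le1+\E\big[e^{\lambda|X|}-1-\lambda|X|\big]\le1+\int_0^\infty\lambda(e^{\lambda t}-1)e^{1-t}\,dt=1+\frac{e\lambda^2}{1-\lambda}\le e^{6\lambda^2}.
\]

For (c), let $r=\|a\|_\Sigma$. The density of $\ip av$ is at most $1/r$, so $|\ip av|\ge r/4$ with probability at least $1/2$. Hence
\[
\E e^{-2|\ip av|}\le1-\tfrac12(1-e^{-r/2})\le1-\tfrac16\min\{1,r\}.\qedhere
\]
\end{proof}

\section{Online Analysis: Proof of Theorem~\ref{thm:regret}}\label{app:regret}
\begin{proof}
Each $r_t$ is convex, so Lemma~\ref{lem:logconcave} applies to every $\pi_t$. If $\|g_t\|\le2L$, then part (a) and the condition on $\eta$ give
\begin{equation}\label{eq:small}
\eta s_t\le2\eta L/\sqrt d\le1/1152 .
\end{equation}
In particular, $p_t\le1$. A round uses one sample if $p_t=0$, and otherwise $1+p_t\lceil1/p_t\rceil\le3$ samples in expectation.

Let $\xi_t=g_t-F_t$, $\ell_t(v)=\eta\ip{g_t}v-r_t(v)$, and $Z_t=\E_{v\sim\pi_t}e^{\ell_t(v)}$. Write $\E_t$ for expectation conditional on everything that happens before $\chi_t$ is drawn. Given $\chi_t=1$, the vector $h_t$ has mean $F_t$ and variance at most $\sigma^2p_t$.

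\paragraph{Bounding the log-partition function.}
By the Cauchy--Schwarz inequality, $\log Z_t\le\eta\ip{g_t}{w_t}+X_t+Y_t$, where
\[
X_t=\tfrac12\log\E_{v\sim\pi_t}e^{2\eta\ip{g_t}{v-w_t}},\qquad Y_t=\tfrac12\log\E_{v\sim\pi_t}e^{-2r_t(v)} .
\]
If $\|g_t\|\le2L$, then \eqref{eq:small} and Lemma~\ref{lem:logconcave}(b) give $X_t\le12\eta^2s_t^2=p_t/48$. Otherwise $\|g_t\|\le2\|\xi_t\|$, and part (a) gives $X_t\le\eta^2\|g_t\|^2/d$. In both cases,
\[
X_t\le\frac{p_t}{48}+\frac{4\eta^2\|\xi_t\|^2}d .
\]
If $\chi_t=0$, then $Y_t=0$. If $\chi_t=1$, then parts (c) and (a), together with $z\le(1+z^2)/2$, give
\[
Y_t\le-\frac1{12}\min\Big\{1,\frac{\|h_t\|_{\Sigma_t}}{s_t}\Big\}\le-\frac1{12}\Big(1-\frac{\|g_t-h_t\|_{\Sigma_t}}{s_t}\Big)\le-\frac1{24}+\frac{\|g_t-h_t\|^2}{24\,d\,s_t^2}.
\]
Since $p_t\le576\eta^2s_t^2$, we obtain $\E_tY_t\le-p_t/24+24\eta^2(\|\xi_t\|^2+\sigma^2)/d$. Taking expectations,
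\begin{equation}\label{eq:upperZ}
\E\log Z_t\le\eta\,\E\ip{F_t}{w_t}-\frac{\E p_t}{48}+\frac{52\eta^2\sigma^2}d .
\end{equation}

\paragraph{Bounding the comparator's penalty.}
Fix $v\in\B$. When $p_t>0$,
\[
\E_t\,r_t(v)\le\frac{p_t}{s_t}\big(|\ip{F_t}v|+\sigma\sqrt{p_t}\big)=576\eta^2s_t|\ip{F_t}v|+24\eta\sigma p_t\le\frac\eta2|\ip{F_t}v|+\frac{p_t}{48},
\]
by \eqref{eq:small} and $\eta\sigma\le1/1152$. The final bound also holds when $p_t=0$. Therefore,
\begin{equation}\label{eq:lowerZ}
\E\,\ell_t(v)\ge\eta\,\E\Big[\ip{F_t}v-\tfrac12|\ip{F_t}v|\Big]-\frac{\E p_t}{48}.
\end{equation}

\paragraph{Combining the bounds.}
Let $q$ be uniform on the ball $\B((1-1/T)u,1/T)\subseteq\B$. The density $\pi_1$ is at least $e^{-d/2}/\mathrm{vol}(\B)$, so $\mathrm{KL}(q\|\pi_1)\le d\log(eT)$. Telescoping and Jensen's inequality give
\[
\sum_{t=1}^T\log Z_t=\log\E_{v\sim\pi_1}e^{\sum_t\ell_t(v)}\ge\E_{v\sim q}\sum_{t=1}^T\ell_t(v)-d\log(eT).
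\]
Take expectations and insert \eqref{eq:upperZ} and \eqref{eq:lowerZ}. The terms $\E p_t/48$ cancel. Every $v$ in the support of $q$ has $\|v-u\|\le2/T$, so replacing $v$ by $u$ changes the bracket in \eqref{eq:lowerZ} by at most $3L/T$. Dividing by $\eta$ completes the proof.
\end{proof}

\section{Nonconvex Analysis: Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Fix an epoch $k$ and condition on the earlier epochs. The point $y_t$ has a density, so $F_t=\nabla f(y_t)$ exists almost surely, and $\|F_t\|\le L$. The epoch is thus an instance of the game in Section~\ref{sec:online}. Averaging over $\theta_t$ and $\nu_t$ and using the fundamental theorem of calculus,
\begin{equation}\label{eq:descent}
\E[f_\rho(z_k)-f_\rho(z_{k+1})]=\frac\delta{2T}\,\E\sum_{t=1}^T\ip{F_t}{w_t}.
\end{equation}
Since $3L\le d/\eta$, our choices of $\eta$ and $T$ give
\[
3L+\frac{d\log(eT)}\eta+\frac{52\eta\sigma^2T}d\le\frac{\eps T}{64}+\frac{\eps T}{64}+\frac{\eps T}{32}=\frac{\eps T}{16}.
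\]

Let $I_k$ be the indicator that $z_k$ is not $(\delta,\eps)$-stationary. If $I_k=1$, take $u$ from \eqref{eq:sep}. Since $\|y_t-z_k\|\le\delta/2+\rho\le\delta$, we have $\ip{F_t}u>\eps$ for every $t$. If $I_k=0$, take $u=0$. In both cases $u$ is determined before the epoch begins, and Theorem~\ref{thm:regret} gives
\[
\E\sum_{t=1}^T\ip{F_t}{w_t}\ge\frac{\eps T}2\Big(I_k-\frac18\Big).
\]
We insert this in \eqref{eq:descent}, sum over $k$, and use $f_\rho(0)-\inf f_\rho\le\Delta+L\rho\le2\Delta$. This yields
\[
\frac1K\sum_{k=1}^K\E I_k\le\frac18+\frac{8\Delta}{K\delta\eps}\le\frac14 .
\]

The expected number of queries is at most $3KT$ by Theorem~\ref{thm:regret}. By Markov's inequality, stopping after $36KT$ queries lowers the success probability by at most $1/12$. Hence $\Nq\le36KT$. Finally, $d/(\eta\eps)=\Theta(A)$ and $A\ge1$, so $T=O(A\log(eA))$.
\end{proof}

\section{From Local Queries to Gradient Queries (Proof of Lemma~\ref{lem:slow})}\label{app:slow}
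Let $\phi$ be $(G,N_0)$-hard, with radius $\rho$. Adding unused coordinates preserves hardness, so we may take $\phi$ to be defined on $\R^{d-1}$. We have $G>4\eps$, since otherwise every point would be stationary. In each case below, we simulate an $N$-query gradient algorithm by an algorithm that makes few local queries.

\subsection{Erasing Gradients}
Take $f(x,y)=\phi(x)$ and $p=G^2/(G^2+\sigma^2)$. The oracle returns $\nabla f/p$ with probability $p$ and $0$ otherwise. It is unbiased, with variance at most $G^2(1/p-1)=\sigma^2$. A simulator needs a local query only in the first case. If $pN\le N_0/10$, Markov's inequality shows that $N_0$ local queries suffice with probability at least $9/10$. The algorithm then succeeds with probability at most $2/10$. Hence $\Nq\ge N_0\sigma^2/(10G^2)$.

\subsection{Hiding Gradients in a Staircase}
Here the oracle is exact, which is admissible for every $\sigma$. Let $1/p=\lfloor L/(5G)\rfloor\ge L/(10G)$, and suppose that $N\le N_0L/(100G)$. Then $pN\le N_0/10$. Define
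\[
\alpha=2\eps,\qquad \ell=\frac\rho{4(N+1)\sqrt d},\qquad a=\min\Big\{\frac{\alpha\ell}{\pi\sqrt d},\frac\Delta8\Big\},\qquad \omega=\frac{2^{-d}a}P,
\]
where $P\ge30(N+1)^3$ is a multiple of $1/p$.

\paragraph{The instance.}
Let $\psi(z)=\prod_i\cos^2(\pi z_i/2)\,\mathbb I\{|z_i|\le1\}$. Its integer translates form a continuously differentiable partition of unity. With independent $\vartheta_c$ uniform on $[0,1]$, put
\[
\zeta(x)=a\sum_{c\in\mathbb Z^{d-1}}\vartheta_c\,\psi(x/\ell-c).
\]
Then $|\zeta|\le a$ and $\|\nabla\zeta\|\le\pi\sqrt d\,a/\ell\le\alpha$. We say that $x$ \emph{uses} $c$ if $\|x/\ell-c\|_\infty<1$. Only the indices used by $x$ affect $\zeta(x)$ and $\nabla\zeta(x)$, and one of them has weight at least $2^{-d}$.

Mark a uniformly random set of $pP$ residues modulo $P$. Define $Q$ by $Q(0)=0$ and
\[
Q'(s)=p^{-1}\big(1-\cos(2\pi s/\omega)\big)\cdot\mathbb I\{\lfloor s/\omega\rfloor\bmod P\text{ is marked}\}.
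\]
The derivative $Q'$ is continuous, lies in $[0,2/p]$, and has mean $1$ over a period. Thus $|Q(s)-s|\le P\omega\le a$. For $(x,y)\in\R^{d-1}\times\R$, let
\[
\Theta(x,y)=\phi(x)+\zeta(x)-\alpha y,\qquad f(x,y)=\alpha y+Q(\Theta(x,y)).
\]
The gradient of $f$ is
\begin{equation}\label{eq:grad}
\nabla f=(0,\alpha)+Q'(\Theta)\,(\nabla\phi+\nabla\zeta,\,-\alpha).
\end{equation}
We have $\|\nabla f\|\le\alpha+2(G+2\alpha)/p\le5G/p\le L$. Also $|f-\phi|\le2a$, so the initial gap is at most $\Delta/2+4a\le\Delta$. Hence $f$ satisfies Assumption~\ref{ass:f}.

\paragraph{Stationary points.}
Suppose that $x$ is not $(\delta,4\eps)$-stationary for $\phi$. By \eqref{eq:sep}, some unit vector $u$ has $\ip{\nabla\phi}u>2\alpha$ on $\B(x,\delta)$. Then \eqref{eq:grad} gives $\ip{\nabla f}{(u,1)}\ge\alpha$ on $\B((x,y),\delta)$ for every $y$. Since $\alpha/\sqrt2>\eps$, the point $(x,y)$ is not $(\delta,\eps)$-stationary for $f$. It therefore suffices to bound the probability that the $x$-part of the output is $(\delta,4\eps)$-stationary for $\phi$.

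\paragraph{Independent marks.}
The \emph{residue} of a query is $\lfloor\Theta/\omega\rfloor\bmod P$. The answers \eqref{eq:grad} inspect the marks of at most $N$ residues. After $t$ distinct residues have been inspected, the next one is marked with a probability within $t/(P-t)$ of $p$. At a total variation cost of $N^2/P$, we may therefore generate the marks as follows. Attach an independent $\mathrm{Bernoulli}(p)$ coin to each query, and mark a residue according to the coin of the first query having that residue. We call this the \emph{reference process}.

\paragraph{The simulator.}
At time $t$, join two of the first $t$ queries if their $x$-parts are within distance $2\ell\sqrt d$. Call a query \emph{exposed} if its connected component contains a query whose coin is $1$. An exposed query remains exposed at later times. An exposed query and an unexposed query never use a common index $c$, since they would then be joined.

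The simulator draws the coins and the variables $\vartheta_c$ itself. It makes a local query to $\phi$ whenever the coin is $1$. The $x$-part of each exposed query lies within $2N\ell\sqrt d\le\rho/2$ of such a query, so the simulator knows $\phi$ and $\nabla\phi$ there. If the current query is unexposed, it answers $(0,\alpha)$. Otherwise it answers by \eqref{eq:grad}, taking as the mark the coin of the first \emph{exposed} query with the same residue.

Say that a \emph{collision} occurs at time $t$ if an exposed query and an unexposed query have the same residue. Unexposed queries have coin $0$. It follows that the simulator and the reference process give identical answers until the first collision.

We bound the probability of a collision in the simulated process. Fix $t$. Condition on $\phi$, the coins, the algorithm's randomness, and the variables $\vartheta_c$ used by queries exposed at time $t$. These are the only variables $\vartheta_c$ that the simulator has read. The conditioning therefore fixes the first $t$ queries and the residues of the exposed ones, while the other $\vartheta_c$ remain independent and uniform.

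Consider an unexposed query, and condition also on all the $\vartheta_c$ except the one with the largest weight at that query. Its value of $\Theta$ is then uniform on an interval of length at least $2^{-d}a=P\omega$. It has any specified residue with probability at most $2/P$. A union bound over times and pairs of queries bounds the collision probability by $2N^3/P$.

\paragraph{Conclusion.}
The simulator makes more than $N_0$ local queries with probability at most $1/10$. By Definition~\ref{def:hard}, the gradient algorithm succeeds with probability at most
\[
\frac1{10}+\frac1{10}+\frac{N^2+2N^3}P\le\frac3{10}.
\]
Hence $\Nq\ge N_0L/(100G)$.\qed

\section{A Long Path in Few Dimensions (Proof of Proposition~\ref{prop:path})}\label{app:path}
\subsection{The Construction}
We work at unit scale and rescale at the end. Let $J=2^n$ and $H=4000n$. A point is a pair $(\tau,x)$, where $\tau\in\R$ is the clock and $x$ consists of $3n$ blocks $x_B\in\R^{40n}$. The blocks are indexed by $B\in\{0,\dots,n-1\}\times\{0,1,2\}$.

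There is a key for each pair $q=(l,i)$ with $0\le l<n$, $i\ge1$, and $i2^l\le J$. There are at most $2J$ keys. Key $q$ has \emph{birth time} $\beta(q)=i2^l$, block $B(q)=(l,i\bmod3)$, and a unit vector $k_q$. The vectors $k_q$ are independent and uniform on $\{\pm(40n)^{-1/2}\}^{40n}$. Define the tent functions
\[
a_q(\tau)=\big(H2^l+68-|\tau-(i+1)H2^l|\big)_+,\qquad b_q(\tau)=(a_q(\tau)-68)_+ .
\]
Key $q$ is \emph{live} when $a_q(\tau)>0$, which requires $\tau>H\beta(q)-68$. Each block has at most one live key at a time. Let $\gamma_B(\tau)=a_q(\tau)k_q$ if $q$ is live in block $B$, and let $\gamma_B(\tau)=0$ if no key is. The curve $\gamma_B$ is $1$-Lipschitz. Put
\[
V_B=\big(\|x_B-\gamma_B(\tau)\|-32\big)_+,\qquad D_B=\big(\|x_B\|-2\|\gamma_B(\tau)\|-32\big)_+,\qquad V=\sum_BV_B .
\]
The function $D_B$ does not depend on the vectors $k_q$.

For $0\le j<J$, call a block \emph{$j$-masked} if it has a live key born after $j$. Let $S_j(\tau)=\sum_{q:\beta(q)>j}b_q(\tau)$, and define
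\[
\Phi_\infty=-\tau+6V,\qquad \Phi_j=-\tau+H+2S_j(\tau)+6\sum_{B\ j\text{-masked}}D_B+6\sum_{\text{other }B}V_B .
\]
These functions are continuous, because $V_B=D_B$ when $\gamma_B=0$. For $\tau\le HJ$, set
\[
\Phi=\min\{\Phi_\infty,\Phi_0,\dots,\Phi_{J-1}\}.
\]
For $\tau>HJ$, set $\Phi(\tau,x)=\Phi(HJ,x)+\tau-HJ$, and freeze $\gamma_B$ at $\gamma_B(HJ)$.

Almost everywhere, $|\partial_\tau\Phi|\le43n$ and $\|\nabla_x\Phi\|\le6\sqrt{3n}$. Thus $\Phi$ is $45n$-Lipschitz. Also $\Phi(0)\le0$ and $\Phi\ge-HJ$.

We say that $(\tau,x)$ \emph{finds} key $q$ if $\ip{k_q}{x_{B(q)}}>\|x_{B(q)}\|/2$. If it does not, then for all $a\ge0$,
\begin{equation}\label{eq:far}
\|x_{B(q)}-ak_q\|^2\ge\|x_{B(q)}\|^2-a\|x_{B(q)}\|+a^2\ge\tfrac34a^2 .
\end{equation}

\subsection{Structural Results}
\begin{lemma}\label{lem:tents}
If $\tau\le H(j+1)$, then $S_j(\tau)=0$ and $\Phi_j>\Phi_\infty$. Moreover, $S_j'\ge1$ almost everywhere on $[H(j+1),HJ]$.
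\end{lemma}
\begin{proof}
Let $t_l$ be the least multiple of $2^l$ that exceeds $j$. Summing the tents of each level gives, for $\tau\le HJ$,
\[
S_j(\tau)=\sum_{l=0}^{n-1}\min\{(\tau-Ht_l)_+,\ H2^l\}.
\]
We have $t_0=j+1$, $t_l\le t_{l+1}\le t_l+2^l$, and $t_{n-1}+2^{n-1}\ge J$. The intervals $[t_l,t_l+2^l]$ therefore cover $[j+1,J]$, which proves both claims about $S_j$.

If $S_j(\tau)=0$, then every $j$-masked block has $\|\gamma_B\|\le68$. The triangle inequality gives $V_B\le D_B+3\|\gamma_B\|$. Hence $\Phi_\infty-\Phi_j\le6\cdot3n\cdot3\cdot68-H<0$.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
If $z_0=(\tau_0,x)$ does not find the key $(0,J-1)$, then some unit vector $u$ satisfies $\ip{\nabla\Phi}u\ge1/(11\sqrt n)$ almost everywhere on $\B(z_0,2)$.
\end{lemma}
\begin{proof}
Let $v_B$ be the unit vector pointing from $x_B$ to $\gamma_B(\tau_0)$, or zero if these points coincide. Consider the two directions $v^\pm=(\pm1,(6v_B)_B)$, whose norms are at most $11\sqrt n$. It suffices to show that, along one of them, $\Phi$ has derivative at most $-1$ almost everywhere on the ball. At almost every point, the gradient of a finite minimum of Lipschitz functions is the gradient of a function attaining the minimum.

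Let $(\tau,y)\in\B(z_0,2)$. For every block,
\begin{equation}\label{eq:four}
\big\|(y_B-\gamma_B(\tau))-(x_B-\gamma_B(\tau_0))\big\|\le4 .
\end{equation}
Suppose that $V_B$ or $D_B$ is positive at $(\tau,y)$. Then $\|y_B-\gamma_B(\tau)\|>32$. Let $e$ be the unit vector along $y_B-\gamma_B(\tau)$. By \eqref{eq:four}, $\|e+v_B\|\le2\cdot4/32=1/4$, and so $\ip e{v_B}\le-3/4$.

If $D_B>0$, then in addition $\|\gamma_B(\tau)\|\le\|y_B\|/2$. The angle between $y_B$ and $e$ is then at most $\pi/6$, so $\ip{y_B/\|y_B\|}{v_B}\le-\sqrt3/2+1/4\le-1/2$.

Along either of $v^\pm$, a positive $V_B$ thus has derivative at most $1-6\cdot\frac34<-1$, and a positive $D_B$ has derivative at most $2-6\cdot\frac12=-1$. Where these functions vanish, their derivatives vanish almost everywhere. By \eqref{eq:four}, we also have $|V-V(z_0)|\le12n$ on the ball.

\emph{Case where $V(z_0)>12n$.} We use $v^-$. Some $V_B$ is positive at each point of the ball, so $\Phi_\infty$ has derivative at most $1-6$. Where some $\Phi_j$ attains the minimum, Lemma~\ref{lem:tents} gives $\tau>H(j+1)$, and the derivative is at most $1-2S_j'\le-1$. Where $\tau>HJ$, the term $\tau-HJ$ contributes $-1$ and the other contributions are nonpositive.

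\emph{Case where $V(z_0)\le12n$.} On the ball, $6V\le144n<H$, so $\Phi_\infty$ attains the minimum. If $\tau_0<HJ-2$, then $v^+$ has the required property. Suppose instead that $\tau_0\ge HJ-2$. The block $B$ of $q=(0,J-1)$ has $\gamma_B(\tau_0)=ak_q$ with $a\ge H$, and $\|x_B-ak_q\|\le32+12n<\frac{\sqrt3}2a$. By \eqref{eq:far}, the point $z_0$ finds $q$, contrary to the hypothesis.
\end{proof}

\begin{lemma}[Hiding]\label{lem:hiding}
For each $j\le J-2$, there is a function $\Phi^{(j)}$, depending only on the keys born by time $j+2$, with the following property. If $z_0=(\tau_0,x)$ finds no key born after $j$, then $\Phi=\Phi^{(j)}$ on $\B(z_0,2)$.
\end{lemma}
\begin{proof}
For $\tau<H(j+2)$, let $\Phi^{(j)}=\Phi$. Only keys born by time $j+2$ are live there. For $H(j+2)\le\tau\le HJ$, let $\Phi^{(j)}=\min_{i\le j}\Phi_i$. Extend $\Phi^{(j)}$ beyond $HJ$ in the same way as $\Phi$.

It suffices to prove equality at points $(\tau,y)$ with $H(j+2)\le\tau\le HJ$ and $\|y-x\|\le2$. Let $q$ be a live key born after $j$, in block $B$. We claim that
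\begin{equation}\label{eq:mask}
V_B\ge D_B+b_q/2 .
\end{equation}
If $D_B>0$, then $V_B\ge\|y_B\|-a_q-32=D_B+a_q$. If $D_B=0$, then \eqref{eq:far} gives $\|y_B-a_qk_q\|\ge a_q/2-2$, and so $V_B\ge(a_q/2-34)_+=b_q/2$. This proves the claim.

By \eqref{eq:mask}, replacing the masked contribution $6D_B+2b_q$ by $6V_B$ increases it by at least $b_q$. Consequently, $\Phi_i\ge\Phi_j$ for all $i>j$, and $\Phi_\infty\ge\Phi_j-H+S_j(\tau)$. Lemma~\ref{lem:tents} gives $S_j(\tau)\ge H$, so $\Phi_\infty\ge\Phi_j$ as well.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:path}}
\begin{proof}
Consider an algorithm making $N_0=J/4$ local queries of radius $2$ to $\Phi$, and fix its randomness. Regard its output as query $N_0+1$. Run it with query $t$ answered according to $\Phi^{(2t-2)}$.

In this run, query $t$ depends only on the keys born by time $2t-2$. By Hoeffding's inequality, it finds any specified later key with probability at most $e^{-40n/8}$. The probability that this happens for some query and some key is at most $(N_0+1)\,2Je^{-5n}\le4^ne^{-5n}<1/10$.

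Outside this event, Lemma~\ref{lem:hiding} shows that the run coincides with the true one. Moreover, the output does not find the key $(0,J-1)$, since $J-1>2N_0$. Lemma~\ref{lem:descent} therefore applies to the output.

Let $\overline\Phi$ be the $1$-smoothing of $\Phi$, and define $\phi(z)=45\sqrt n\,\eps\delta\,\overline\Phi(z/\delta)$. A $\delta$-local query to $\phi$ can be answered with one local query of radius $2$ to $\Phi$. If Lemma~\ref{lem:descent} applies at $z/\delta$, then $\ip{\nabla\phi}u\ge45\eps/11>4\eps$ on $\B(z,\delta)$, so $z$ is not $(\delta,4\eps)$-stationary. Finally, $\phi$ is $2025\,n^{3/2}\eps$-Lipschitz, and
\[
\phi(0)-\inf\phi\le45\sqrt n\,\eps\delta\,(HJ+45n)\le2\cdot10^5\,n^{3/2}2^n\eps\delta\le\Delta/2 .\qedhere
\]
\end{proof}

\section{A Hidden Orthant (Proof of Proposition~\ref{prop:orthant})}\label{app:orthant}
\begin{proof}
Let $N_0=\lfloor m/(6\log(2m))\rfloor$. Draw independent uniform signs $s_1,\dots,s_m$ and independent offsets $b_1,\dots,b_m$ uniform on $[0,\delta/\sqrt m]$. Define
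\[
\Phi(x)=5\eps\max\Big\{-8\delta,\ \sqrt m\,\max_i(s_ix_i+b_i)\Big\}.
\]
Let $\phi$ be the $\rho$-smoothing of $\Phi$, where $\rho\le\delta/\sqrt m$ is chosen below. Then $\phi$ is $5\eps\sqrt m$-Lipschitz, and its initial gap is at most $50\eps\delta\le\Delta/2$.

\paragraph{Stationary points.}
Wherever the second term of the maximum is larger, $\ip{\nabla\Phi}{s/\sqrt m}=5\eps$ almost everywhere. A $(\delta,4\eps)$-stationary point $x$ of $\phi$ must therefore lie within distance $2\delta$ of a point $y$ with $s_iy_i\le-8\delta/\sqrt m$ for all $i$. This forces $s_ix_i\ge0$ for at most $m/16$ indices. For a fixed $x$, Hoeffding's inequality bounds the probability of this event over $s$ by $e^{-2m(7/16)^2}\le e^{-m/3}$.

\paragraph{A surrogate oracle.}
Fix the algorithm's randomness. On query $x$, the surrogate oracle exposes the unexposed index $i$ with the largest value of $s_ix_i+b_i$, breaking ties by index. It then answers as though $\Phi$ were defined using only the exposed indices.

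Given $b$, the output of the algorithm is determined by the sequence of exposed pairs $(i,s_i)$. It thus takes at most $(2m)^{N_0}\le e^{m/6}$ values. By a union bound, it is stationary with probability at most $e^{-m/6}\le1/20$.

\paragraph{Accuracy of the surrogate.}
The restriction of $\phi$ to $\B(x,\rho)$ depends only on $\Phi$ on $\B(x,2\rho)$. The surrogate answer is therefore correct unless some index $j$ that remains unexposed has $s_jx_j+b_j$ within $4\rho$ of $s_ix_i+b_i$.

Fix $s$, the index $j$, and all offsets other than $b_j$. Any query made while $j$ is unexposed is determined by the preceding exposed pairs. It therefore belongs to a set of at most $N_0(2m)^{N_0}$ points that does not depend on $b_j$. A union bound over these points and over $i$ and $j$ shows that the surrogate ever errs with probability at most
\[
m^2N_0(2m)^{N_0}\cdot\frac{8\rho\sqrt m}\delta .
\]
For small enough $\rho$, this is at most $1/20$. The algorithm's total success probability is then at most $1/10$.
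\end{proof}

\end{document}
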